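\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb X}
\newcommand{\A}{\mathbb A}
\newcommand{\W}{\mathbb W}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\bw}{\mathbf w}
\newcommand{\ind}{\mathbf 1}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\norm}[1]{\left\|#1\right\|}
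\numberwithin{equation}{section}

\title{Exact Minimax Rates for Learning Distributionally Robust\\ Stochastic Control with Continuous Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the optimal value of a distributionally robust stochastic control problem can be learned, uniformly over a continuous state space, from $n$ samples of the noise. Wang, Meng, Si, Blanchet and Zhou found this rate in several settings, up to a factor $\sqrt{\log n}$ under $f_k$-divergence ambiguity. They left open the case of a current-action-unaware adversary facing arbitrary randomized controls on a continuous action space of dimension $d_\A$. Under their assumptions, we find the exact rate in all of these settings and show that the plug-in estimator attains it. For Wasserstein ambiguity the rate is $n^{-1/2}$ for every $d_\A$, which improves the bound $n^{-1/(2\vee d_\A)}$. For $f_k$-divergence ambiguity, with $k'=k/(k-1)$, the rate is $n^{-1/(k'\vee2)}$ with no logarithm, apart from one regime. If the adversary is action-unaware and $2\le k'<d_\A$, the minimax rate is exactly $n^{-1/k'}(\log n)^{1/k'-1/d_\A}$.
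\end{abstract}

\section{Introduction}

In many operations problems the mechanism that moves the system is known, and only the law of its random input must be learned. The state follows
\[
X_{t+1}=f(X_t,A_t,W_t),
\]
where $A_t$ is the action and $W_t$ is the noise. Distributionally robust stochastic control (DRSC) guards against errors in the noise model. In each period an adversary selects the law of $W_t$ from a ball around a nominal law $\mu_0$. A current-action-aware (CAA) adversary sees $A_t$ before making this selection, and a current-action-unaware (CAU) adversary does not. Against the latter, the controller generally gains by randomizing.

Wang, Meng, Si, Blanchet and Zhou \cite{WMSBZ} asked how accurately the robust value function can be estimated in supremum norm from $n$ samples of $\mu_0$. Their main result is that the minimax rate is $n^{-1/2}$ for Wasserstein balls and, up to a factor $\sqrt{\log n}$, $n^{-1/(k'\vee2)}$ for $f_k$-divergence balls. For CAU adversaries, they need finitely many actions or a finite-dimensional family of action distributions. When all distributions on a compact set $\A\subset\R^{d_\A}$ are allowed, they report the upper bound $O(n^{-1/(2\vee d_\A)})$ and pose the exact rate as an open question \cite[remark after Theorem 5]{WMSBZ}.

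We answer this question and close the logarithmic gap. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\caption{Minimax rates for learning the robust value uniformly over a continuum of states, in the worst case over instances. Here $k'=k/(k-1)$, and $\widetilde\Theta$ hides a gap of $\sqrt{\log n}$.}
\label{tab}
\vspace{0.1in}
\small
\begin{tabular}{lllll}
\toprule
Ambiguity set & Adversary & Actions & Wang et al.\ \cite{WMSBZ} & This paper\\
\midrule
Wasserstein & CAU & Continuum & $O(n^{-1/(2\vee d_\A)})$ & $\Theta(n^{-1/2})$\\
\midrule
$f_k$, all $k>1$ & CAA & Continuum & $\widetilde\Theta(n^{-1/(k'\vee2)})$ & $\Theta(n^{-1/(k'\vee2)})$\\
$f_k$, all $k>1$ & CAU & Finite & $\widetilde\Theta(n^{-1/(k'\vee2)})$ & $\Theta(n^{-1/(k'\vee2)})$\\
$f_k$, $k>2$ & CAU & Continuum & open & $\Theta(n^{-1/2})$\\
$f_k$, $1<k\le2$ & CAU & Continuum & open & $\Theta\big(n^{-1/k'}(\log n)^{(1/k'-1/d_\A)_+}\big)$\\
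\bottomrule
\end{tabular}
\end{table}

Thus randomization over a continuum of actions never changes the polynomial rate. The two kinds of ambiguity nevertheless behave differently.
\begin{itemize}
\item For Wasserstein balls, the empirical robust reward of some randomized action can be wrong by $n^{-1/d_\A}$ (Remark~\ref{rmk:uc}). Uniform convergence over actions therefore cannot give the parametric rate. We instead replace the adversary at each state by a nearly optimal transport plan. These plans need not vary continuously with the state. We show that their payoffs at nearly optimal actions do, which is enough for chaining.
\item For $f_k$ balls, the action dimension survives in a fractional power of $\log n$. For example, under the $\chi^2$-divergence ($k=2$) the CAU rate is $n^{-1/2}$ when $d_\A\le2$ and $n^{-1/2}(\log n)^{1/6}$ when $d_\A=3$. No estimator avoids this factor.
\end{itemize}
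As in the statistical theorems of \cite{WMSBZ}, the target is the value function and optimality refers to the dependence on $n$. We do not claim optimal dependence on the discount factor, the radius or the dimensions.

\subsection{Literature Review}

Wasserstein DRSC with an action-aware adversary was studied by Yang \cite{Yang}. Our model, estimator and assumptions come from \cite{WMSBZ}, which is the closest earlier work. Wang and Blanchet \cite{WB} give conditions on the primitives under which Wasserstein robust values are Lipschitz. Sample complexities are also known for non-robust control with unknown noise \cite{ZSY}, for control with static risk measures \cite{CL}, and for tabular S-rectangular models \cite{LWS}. These works do not treat the question above.

For static problems, Duchi and Namkoong \cite{DN} established the exponent $1/(k'\vee2)$ with a logarithmic loss in the upper bound, and Li \cite{Li} treats general divergences for a single loss function. Lee and Raginsky \cite{LR} bound the Wasserstein robust risk uniformly over a class of losses. Birrell and Shen \cite{BS} obtain bounds that are independent of the radius for a family of costs. The uniform bounds in \cite{DN,LR,BS} use entropy in supremum norm, which can be of order $\epsilon^{-d_\A}$ for randomized actions.

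Several ideas in our proofs come from elsewhere. Guigues, Juditsky and Nemirovski \cite{GJN} showed that the optimal value of a single convex stochastic program can be estimated by linearizing at the population optimum. This works although uniform convergence may fail \cite{Feldman}. Applied on a net of states, such an argument loses $\sqrt{\log n}$, and our contribution in the Wasserstein case includes the chaining that removes this loss. That chaining uses the fact that a linearization error has one sign, as do Carmon, Livni and Yehudayoff \cite{CLY}. Lemma~\ref{lem:mix} is the projection argument of Bousquet, Koltchinskii and Panchenko \cite{BKP}.

In the divergence case, controlling powers of functions through empirical supremum-norm entropy follows \cite{GR,SST}, where the bounds carry logarithmic factors. Lemma~\ref{lem:maurey} is a version of the convex hull estimates in \cite{CKP}, proved by Maurey's sampling method. Lemma~\ref{lem:code} uses a standard finite-dimensional entropy estimate (cf.\ \cite{Schutt}). Its gain at the critical dimension is in the spirit of Talagrand's ellipsoid theorem \cite{Tal}.

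\subsection*{Remarks on Paper Organization}

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:UB} and~\ref{sec:LB} state the upper and lower bounds. All proofs are in the appendices.

\section{Distributionally Robust Stochastic Control Framework}\label{sec:model}

Let $\X\subset\R^{d_\X}$ and $\A\subset\R^{d_\A}$ be compact, with $d_\X,d_\A\ge1$, and let $\W$ be a Polish metric space. We write $\cP(\A)$ and $\cP(\W)$ for the Borel probability measures, $\mu[h]=\int h\,d\mu$, and $\norm\cdot$ for the supremum norm. The discount factor is $\alpha\in(0,1)$, and $\beta=(1-\alpha)^{-1}$.

\begin{assumption}\label{as:1}
The reward $r:\X\times\A\times\W\to[0,1]$ and the transition function $f:\X\times\A\times\W\to\X$ are uniformly continuous.
\end{assumption}

Fix a radius $\delta>0$. The adversary chooses from a ball $\cB(\mu)\subset\cP(\W)$ with center $\mu$, of one of two types.

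\begin{definition}[Wasserstein distance ambiguity sets]
Let $c:\W\times\W\to[0,\infty)$ be lower semicontinuous and zero on the diagonal. Then $\cB(\mu)$ consists of all $\psi$ with $\inf_\xi\xi[c]\le\delta$, where $\xi$ ranges over the couplings with first marginal $\mu$ and second marginal $\psi$.
\end{definition}

\begin{definition}[$f_k$-divergence ambiguity sets]
Let $k>1$ and $f_k(t)=(t^k-kt+k-1)/(k(k-1))$. Then $\cB(\mu)$ consists of all $\psi\ll\mu$ with $\mu[f_k(d\psi/d\mu)]\le\delta$. We put $k'=k/(k-1)$ and $c_k=(1+k(k-1)\delta)^{1/k}$.
\end{definition}

The CAA and CAU robust Bellman equations with center $\mu_0$ are, respectively,
\begin{align}
u^*(x)&=\sup_{a\in\A}\ \inf_{\psi\in\cB(\mu_0)}\int\big[r(x,a,w)+\alpha u^*(f(x,a,w))\big]\,\psi(dw),\label{eq:caa}\\
\bar u^*(x)&=\sup_{\phi\in\cP(\A)}\ \inf_{\psi\in\cB(\mu_0)}\iint\big[r(x,a,w)+\alpha\bar u^*(f(x,a,w))\big]\,\phi(da)\psi(dw).\label{eq:cau}
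\end{align}
Under Assumption~\ref{as:1}, both right-hand sides define $\alpha$-contractions on the continuous functions on $\X$. Their unique fixed points take values in $[0,\beta]$ and equal the optimal robust discounted rewards against history-dependent adversaries of the corresponding type \cite[Theorem 1]{WMSBZ}. Equation \eqref{eq:cau} places no restriction on the controller's randomization.

\section{Learning Optimal DRSC: Sharp Upper Bounds}\label{sec:UB}

\subsection{Data, Estimator, and Regularity}

The learner knows $f$ and $r$ and observes i.i.d.\ samples $W_1,\dots,W_n\sim\mu_0$, with empirical measure $\hat\mu$. The plug-in estimator $\hat u$ solves \eqref{eq:caa} or \eqref{eq:cau} with $\hat\mu$ in place of $\mu_0$. We use the regularity condition of \cite{WMSBZ}.

\begin{assumption}\label{as:2}
Let $u'=u^*$ in the CAA case and $u'=\bar u^*$ in the CAU case. There is $L>0$ such that, for all $x,x',a,a',w$,
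\[
|r(x,a,w)-r(x',a',w)|+|u'(f(x,a,w))-u'(f(x',a',w))|\le L(|x-x'|+|a-a'|).
\]
\end{assumption}

Throughout, $\eta\in(0,1)$ and
\[
\bar d=d_\X+d_\A,\qquad D=2+4L\big(\diam(\X)+\diam(\A)\big).
\]

\subsection{The Current-Action-Aware Case}

The rate in the first theorem is already in \cite[Theorem 2]{WMSBZ}. We record it because the constant no longer involves the cost or the radius, and the cost may be unbounded.

\begin{theorem}[Wasserstein ambiguity, CAA adversary]\label{thm:wa}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is a universal constant $C$ such that, with probability at least $1-\eta$,
\[
\norm{\hat u-u^*}\le C\beta^2\sqrt{\frac{\bar d\log D+\log(1/\eta)}n}.
\]
\end{theorem}

The next theorem removes the factor $\sqrt{\log n}$ from \cite[Theorem 3]{WMSBZ}.

\begin{theorem}[$f_k$ ambiguity, CAA adversary]\label{thm:fa}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is $C_k$ depending only on $k$ such that, with probability at least $1-\eta$,
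\[
\norm{\hat u-u^*}\le C_k\beta^2\frac{c_k^2}{c_k-1}\left(\frac{\bar d\log D+\log(1/\eta)}n\right)^{\frac1{k'\vee2}}.
\]
If $\A$ is finite, the same bound holds for the CAU error $\norm{\hat u-\bar u^*}$, with $d_\X\log D+|\A|$ in place of $\bar d\log D$.
\end{theorem}

\subsection{The Current-Action-Unaware Case}

We now allow all distributions on a continuous action space.

\begin{theorem}[Wasserstein ambiguity, CAU adversary]\label{thm:wu}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is a universal constant $C$ such that, with probability at least $1-\eta$,
\[
\norm{\hat u-\bar u^*}\le C\beta^2\sqrt{\frac{\bar d\log(\bar dD)+\log(1/\eta)}n}.
\]
\end{theorem}

\begin{theorem}[$f_k$ ambiguity, CAU adversary]\label{thm:fu}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $n\ge8$, and put
\[
K_n=\begin{cases}(\log n)^{1-k'/d_\A}&\text{if }2\le k'<d_\A,\\ 1&\text{otherwise.}\end{cases}
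\]
There is $C$ depending only on $k,d_\X,d_\A,D$ such that, with probability at least $1-\eta$,
\[
\norm{\hat u-\bar u^*}\le C\beta^2\frac{c_k^2}{c_k-1}\left(\frac{K_n+\log(1/\eta)}n\right)^{\frac1{k'\vee2}}.
\]
\end{theorem}

\begin{remark}
There is no loss at the critical dimension $d_\A=k'\ge2$. With covering numbers alone, our argument would give an extra $(\log\log n)^{1/k'}$ there. The proof removes it by showing that a single probability measure cannot be hard to describe at many scales at once (Lemma~\ref{lem:code}).
\end{remark}

\section{Learning Optimal DRSC: Matching Minimax Lower Bounds}\label{sec:LB}

Fix an instance, and let $\bar u^*_\mu$ solve \eqref{eq:cau} with center $\mu$. The minimax risk is
\[
\mathfrak M_n=\inf_{\tilde u}\sup_{\mu\in\cP(\W)}E_{\mu^n}\norm{\tilde u(W_1,\dots,W_n)-\bar u^*_\mu},
\]
where $\tilde u$ ranges over all estimators. The CAA risk is defined in the same way. If Assumption~\ref{as:2} holds with one $L$ for all centers, integrating the tail bounds of Section~\ref{sec:UB} gives the upper bounds in Table~\ref{tab}.

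The lower bounds $n^{-1/2}$ for Wasserstein balls and $n^{-1/(k'\vee2)}$ for $f_k$ balls are known \cite[Theorems 6 and 7]{WMSBZ}, \cite[Theorem 3]{DN}. They already hold for $\W=\{0,1\}$ and $r(x,a,w)=w$, and hence for any $\X$, any $\A$ and either adversary. For instance, with the cost $4\delta\ind\{w\ne y\}$ the value is $\beta(\mu(\{1\})-1/4)_+$, so one must estimate a Bernoulli mean. These bounds match Section~\ref{sec:UB} except in the CAU case with $2\le k'<d_\A$, for which we build a new instance.

Let $d=d_\A$, $\X=[0,1]$, $\A=[0,1]^d$ and $\W=\{0,1,2,\dots\}$. Put $N_l=2^{ld-1}$ and $M_l=\lceil e^{N_l/8}\rceil$. Split the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_l|=M_l$.

\begin{lemma}\label{lem:pack}
For each $l\ge1$ there are $1$-Lipschitz functions $\chi_i:\A\to[0,2^{-l}]$ and measures $\phi_i\in\cP(\A)$, $i\in I_l$, such that $\phi_i[\chi_i]=0$ and $\phi_i[\chi_{i'}]\ge2^{-l-2}$ for all distinct $i,i'\in I_l$.
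\end{lemma}

Set $G(a,0)=0$ and $G(a,i)=\chi_i(a)-2^{-l-2}$ for $i\in I_l$. Define
\begin{equation}\label{eq:inst}
f(x,a,w)=x,\qquad r(x,a,w)=\frac12+G(a,w)-\sum_{i\ge1}\Big(\frac1{4i^2}-\Big|x-\frac1i\Big|\Big)_+\chi_i(a).
\end{equation}
This instance does not depend on $n$, $k$ or $\delta$.

\begin{theorem}[Lower bound under $f_k$ ambiguity]\label{thm:lb}
The instance \eqref{eq:inst} satisfies Assumptions~\ref{as:1} and~\ref{as:2} with $L=2\beta$ for every center. If $1<k\le2$, there are $c_0>0$ and $n_0$, depending only on $k,\delta,d_\A$, such that its CAU minimax risk satisfies
\[
\mathfrak M_n\ge c_0\,\beta\,n^{-1/k'}(\log n)^{1/k'-1/d_\A}\qquad\text{for all }n\ge n_0.
\]
\end{theorem}

\begin{remark}
The exponent can be read off the construction. By mixing about $\log n$ actions spaced $(\log n)^{-1/d_\A}$ apart, the controller hedges against all but one of polynomially many rare noise values. The state decides which value stays unhedged. A value of probability about $(\log n)/n$ can be absent from the sample, and the adversary can raise its probability to about $((\log n)/n)^{1/k'}$.
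\end{remark}

\begin{remark}[Failure of uniform convergence for Wasserstein balls]\label{rmk:uc}
The following adapts Feldman's construction \cite{Feldman}. Take the least $l$ with $M_l\ge2^n$, so that $2^{-l}\asymp n^{-1/d}$. Let the noise be a pair $(B,i)$ with $B\subset I_l$ and $i\in I_l$. Use the cost $\ind\{B\ne B'\}$, the radius $1/4$, and the reward $\frac12+G(a,i)\ind\{i\in B\}$. The worst-case one-step reward of $\phi_j$ under the center $\mu$ is
\[
\tfrac12-2^{-l-2}\min\{1,\mu(j\in B)+\tfrac14\}.
\]
Let $B$ be uniform under $\mu_0$. With probability at least $1-1/e$, some $j$ lies in no sampled set, and then the empirical and true worst-case rewards of $\phi_j$ differ by $2^{-l-3}$. So for $d_\A>2$, Theorem~\ref{thm:wu} cannot be obtained from a bound that is uniform in $\phi$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BS} J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.
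\bibitem{BM} J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BKP} O. Bousquet, V. Koltchinskii and D. Panchenko. Some local measures of complexity of convex hulls and generalization bounds. \emph{COLT}, 2002.
\bibitem{CKP} B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.} 60, 1999.
\bibitem{CLY} D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. \emph{AISTATS}, 2024.
\bibitem{CL} C. Ch\'avez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.
\bibitem{DN} J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Ann. Statist.} 49, 2021.
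\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{GR} O. Gu\'edon and M. Rudelson. $L_p$-moments of random vectors via majorizing measures. \emph{Adv. Math.} 208, 2007.
\bibitem{GJN} V. Guigues, A. Juditsky and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. \emph{Optim. Methods Softw.} 32, 2017.
\bibitem{LR} J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. \emph{NeurIPS}, 2018.
\bibitem{Li} Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.
\bibitem{LWS} Z. Li, S. Wang and N. Si. Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202, 2025.
\bibitem{Schutt} C. Sch\"utt. Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{J. Approx. Theory} 40, 1984.
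\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WB} S. Wang and J. Blanchet. Lipschitz regularity in Wasserstein robust stochastic optimal control. arXiv:2606.28633, 2026.
\bibitem{WMSBZ} S. Wang, J. Meng, N. Si, J. Blanchet and Z. Zhou. Learning optimal distributionally robust stochastic control in continuous state spaces. arXiv:2406.11281, version of November 2025.
\bibitem{Yang} I. Yang. Wasserstein distributionally robust stochastic control: a data-driven approach. \emph{IEEE Trans. Automat. Control} 66, 2021.
\bibitem{ZYG} L. Zhang, J. Yang and R. Gao. A short and general duality proof for Wasserstein distributionally robust optimization. \emph{Oper. Res.}, 2025.
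\bibitem{ZSY} Y. Zhou, Y. Song and S. Y\"uksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116, 2024.
\end{thebibliography}

\appendix

\section{Notation and Standard Results}

With $u'$ as in Assumption~\ref{as:2}, put
\[
g(x,a,w)=\beta^{-1}\big[r(x,a,w)+\alpha u'(f(x,a,w))\big],\qquad g_{x,\phi}(w)=\int g(x,a,w)\,\phi(da).
\]
Since $1+\alpha\beta=\beta$, the function $g$ takes values in $[0,1]$. It is $L$-Lipschitz in $x$ and in $a$. Define
\[
V(x)=\sup_\phi\inf_{\psi\in\cB(\mu_0)}\psi[g_{x,\phi}],\qquad \hat V(x)=\sup_\phi\inf_{\psi\in\cB(\hat\mu)}\psi[g_{x,\phi}],
\]
where $\phi$ ranges over the point masses in the CAA case and over $\cP(\A)$ in the CAU case. Both functions are $L$-Lipschitz. We have $u'=\beta V$, and the empirical Bellman operator maps $u'$ to $\beta\hat V$. Contraction gives $\norm{\hat u-u'}\le\alpha\norm{\hat u-u'}+\beta\|\hat V-V\|$. Hence, as in \cite[Proposition 4.1]{WMSBZ},
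\begin{equation}\label{eq:red}
\norm{\hat u-u'}\le\beta^2\|\hat V-V\|.
\end{equation}

We write $\cN(\epsilon;T,\varrho)$ for the least number of sets of $\varrho$-\emph{diameter} at most $\epsilon$ that cover $T$. A volume comparison gives
\begin{equation}\label{eq:vol}
\cN(\epsilon;\X,L|\cdot|)\le(D/\epsilon)^{d_\X},\qquad\cN(\epsilon;\A,L|\cdot|)\le(D/\epsilon)^{d_\A}\qquad(0<\epsilon\le1).
\end{equation}
Function classes are treated as indexed families. Those used below are pointwise continuous in an index from a separable metric space, so their suprema are measurable. The letter $\nu$ in a covering number denotes a finitely supported probability measure, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

We use the following known results. In them $C$ is universal, and $P_n$ is the empirical measure of i.i.d.\ $Z_1,\dots,Z_n\sim P$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:wd} \emph{Wasserstein duality} \cite{BM,ZYG}. For bounded continuous $h$,
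\[
\inf_{\psi\in\cB(\mu)}\psi[h]=\sup_{\lambda\ge0}\Big\{\int\inf_y[h(y)+\lambda c(w,y)]\,\mu(dw)-\lambda\delta\Big\},
\]
and the integrand is universally measurable.
\item\label{F:fd} \emph{$f_k$ duality} \cite[Lemma 1]{DN}. For bounded measurable $h$,
\[
\inf_{\psi\in\cB(\mu)}\psi[h]=\sup_{\lambda\in\R}\big\{\lambda-c_k\norm{(\lambda-h)_+}_{L^{k'}(\mu)}\big\}.
\]
\item\label{F:dud} \emph{Dudley's bound} \cite[Section 8.1]{Ver}. Let $T\subset\R^n$ lie in the centered Euclidean ball of radius $\rho$. Put $\mathcal E=\int_0^\infty\sqrt{\log\cN(\epsilon;T,|\cdot|)}\,d\epsilon$ and $S=\sup_{z\in T}|\sum_i\sigma_iz_i|$. Then $ES\le C(\mathcal E+\rho)$, and $S\le C(\mathcal E+\rho\sqrt{1+t})$ with probability at least $1-2e^{-t}$.
\item\label{F:sym} \emph{Symmetrization and contraction} \cite[Chapter 11]{BLM}. Both $E\sup_G|(P_n-P)G|$ and $E\sup_G\big|(P_n-P)|G|\big|$ are at most $CE\sup_G|n^{-1}\sum_i\sigma_iG(Z_i)|$.
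\item\label{F:tal} \emph{Talagrand--Bousquet inequality} \cite[Chapter 12]{BLM}. If $|G|\le2$ and $PG^2\le s^2$ for all $G$ in a class, then $S=\sup_G|(P_n-P)G|$ satisfies $S\le2ES+C(s\sqrt{t/n}+t/n)$ with probability at least $1-e^{-t}$.
\item\label{F:mcd} \emph{Bounded differences} \cite[Chapter 6]{BLM}. If changing one sample changes $S$ by at most $b/n$, then each of $S-ES$ and $ES-S$ exceeds $b\sqrt{t/(2n)}$ with probability at most $e^{-t}$.
\end{enumerate}

\section{Proofs for Section \ref{sec:UB}: Wasserstein Ambiguity}

All constants in this appendix are universal. Let
\[
\ell_{x,\phi,\lambda}(w)=\inf_y\,[g_{x,\phi}(y)+\lambda c(w,y)]\in[0,1].
\]
This function is $L$-Lipschitz in $x$ and nondecreasing in $\lambda$. By \ref{F:wd},
\begin{equation}\label{eq:dual}
V(x)=\sup_{\phi,\,\lambda\ge0}\{\mu_0[\ell_{x,\phi,\lambda}]-\lambda\delta\},\qquad\hat V(x)=\sup_{\phi,\,\lambda\ge0}\{\hat\mu[\ell_{x,\phi,\lambda}]-\lambda\delta\}.
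\end{equation}
In particular, one sample changes $\|\hat V-V\|$ by at most $1/n$.

Suppose that a family $\mathcal L$ of $[0,1]$-valued functions is totally ordered pointwise. Then $\nu[(h-h')^2]\le|\nu[h]-\nu[h']|$ for $h,h'\in\mathcal L$. Grouping the functions by their means gives
\begin{equation}\label{eq:mono}
\cN(\epsilon;\mathcal L,L^2(\nu))\le2/\epsilon^2\qquad(0<\epsilon\le1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:wa}}

Write $\ell_{x,a,\lambda}$ when $\phi$ is the point mass at $a$. By \eqref{eq:vol}, $\X\times\A$ splits into at most $(8D/\epsilon)^{\bar d}$ parts on which $\ell_{x,a,\lambda}(w)$ varies by at most $\epsilon/4$, for all $\lambda$ and $w$. Apply \eqref{eq:mono} at scale $\epsilon/2$ to one representative of each part. This shows that the class $\{\ell_{x,a,\lambda}\}$ has $L^2(\nu)$ covering numbers at most $(8D/\epsilon)^{\bar d+2}$. By \eqref{eq:dual}, \ref{F:dud} and \ref{F:sym}, $E\|\hat V-V\|\le C\sqrt{\bar d\log D/n}$. Now apply \ref{F:mcd} and \eqref{eq:red}.\qed

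\subsection{An Auxiliary Result for Theorem \ref{thm:wu}}

\begin{lemma}\label{lem:mix}
Let $v\ge1$, $R\ge e$ and $\Lambda=v\log R$. Let $\cG$ be a class of $[-2,2]$-valued functions with $\cN(\epsilon;\cG,L^2(\nu))\le(R/\epsilon)^v$ for all $\nu$ and $\epsilon\le1$. Let $\cM$ consist of mixtures of members of $\cG$.
\begin{enumerate}[label=(\alph*)]
\item Both $E\sup_\cM|(P_n-P)G|$ and $E\sup_\cM\big|(P_n-P)|G|\big|$ are at most $C\sqrt{\Lambda/n}$.
\item If $b\ge\sqrt{\Lambda/n}$ and $\cM_b=\{G\in\cM:P|G|\le b\}$, then for every $\epsilon\in(0,1]$,
\[
\sqrt n\,E\sup_{\cM_b}|(P_n-P)G|\le C\Big(\sqrt b\,(R/\epsilon)^{v/2}+\epsilon\sqrt{v\log(R/\epsilon)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given the sample, identify $G$ with the vector $n^{-1/2}(G(Z_i))_{i\le n}$. The supremum of the absolute value of a linear functional over $\cM$ is at most its supremum over $\cG$. So (a) follows from \ref{F:dud} and \ref{F:sym}.

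For (b), let $\rho^2=\sup_{\cM_b}P_nG^2\le2\sup_{\cM_b}P_n|G|$. By (a), $E\rho^2\le Cb$. Choose an $\epsilon$-net of $\cG$ with at most $(R/\epsilon)^v$ vectors, and let $\Pi$ be the orthogonal projection onto its span. Then
\[
\sup_{\cM_b}|\langle\sigma,G\rangle|\le\rho\,|\Pi\sigma|+\sup_{G\in\cG}|\langle\sigma,(I-\Pi)G\rangle|.
\]
We have $E_\sigma|\Pi\sigma|\le\sqrt{\mathrm{rank}\,\Pi}\le(R/\epsilon)^{v/2}$. The set $(I-\Pi)\cG$ lies in the ball of radius $\epsilon$, and its covering numbers are at most those of $\cG$. By \ref{F:dud}, the last supremum has mean at most $C\epsilon\sqrt{v\log(R/\epsilon)}$. Apply \ref{F:sym}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wu}}

\paragraph{Step 1: Nets of states.}
Put $v=4\bar d$, $R=vD$ and $\Lambda=v\log R$. Define
\[
\epsilon_0=1/R,\qquad\epsilon_j=\max\{R^{-3vj},n^{-1/4}\}\quad(j\ge1),
\]
and let $J$ be the first $j\ge0$ with $\epsilon_j\le n^{-1/4}$. For $0\le j\le J$, let $\X_j\subset\X$ be an $(\epsilon_j^2/L)$-net with at most $(D/\epsilon_j^2)^{d_\X}$ points. Write $\X_*=\bigcup_j\X_j$. Then $\log|\X_0|\le\Lambda$, and $\log|\X_j|\le2vj\Lambda$ for $j\ge1$. If $J\ge1$, we also have
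\begin{equation}\label{eq:J}
v\le R<n^{1/4},\qquad J\le\log n,\qquad\epsilon_j\ge n^{-1/4},\qquad\log|\X_j|\le v\log n\qquad(0\le j\le J).
\end{equation}
Set $\varsigma=1/(16n|\X_J|)$.

\paragraph{Step 2: Majorants that are linear in $\phi$.}
Let $\Xi$ be the convex set of laws $\xi(dw,dy)$ with first marginal $\mu_0$ and $\xi[c]\le\delta$. Then $V(x)=\sup_\phi\inf_{\xi\in\Xi}\int g_{x,\phi}(y)\,d\xi$. Indeed, a coupling of cost at most $\delta+\epsilon$ enters $\Xi$ once it is mixed with the diagonal coupling at weight $\epsilon/(\delta+\epsilon)$.

We claim that for each $x$ there is $\xi_x\in\Xi$ with
\begin{equation}\label{eq:saddle}
\sup_{a\in\A}\int g(x,a,y)\,d\xi_x\le V(x)+\varsigma.
\end{equation}
Take a $(\varsigma/(2L))$-net $a_1,\dots,a_N$ of $\A$. Suppose the convex set $\{(\int g(x,a_i,y)\,d\xi)_{i\le N}:\xi\in\Xi\}$ missed the open orthant $\{z:\max_iz_i<V(x)+\varsigma/2\}$. A separating hyperplane would then give a law $\phi$ on the net with $\inf_{\Xi}\int g_{x,\phi}(y)\,d\xi\ge V(x)+\varsigma/2$, which is impossible. So the two sets meet, and \eqref{eq:saddle} follows.

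Let $P$ be the law of $Z=(W,(Y^x)_{x\in\X_*})$, where $W\sim\mu_0$, the $Y^x$ are conditionally independent given $W$, and $(W,Y^x)\sim\xi_x$. Enlarge the probability space so that the data are the first coordinates of i.i.d.\ $Z_1,\dots,Z_n\sim P$. For $x\in\X_*$, define
\[
F_{x,\phi,\lambda}(Z)=g_{x,\phi}(Y^x)+\min\{\lambda c(W,Y^x),1\}\in[0,2].
\]
The definition of $\ell$, the bound $\ell\le1$ and \eqref{eq:saddle} give, for all $\phi$ and $\lambda$,
\begin{equation}\label{eq:maj}
\ell_{x,\phi,\lambda}\le F_{x,\phi,\lambda},\qquad PF_{x,\phi,\lambda}\le V(x)+\lambda\delta+\varsigma.
\end{equation}

Fix $x,x'\in\X_*$. By \eqref{eq:vol} and \eqref{eq:mono}, the class $\{F_{x,a,\lambda}\}_{a,\lambda}$ has $L^2(\nu)$ covering numbers at most $(2D/\epsilon)^{d_\A+2}$. The class $\{F_{x,a,\lambda}-F_{x',a,\lambda}\}_{a,\lambda}$ therefore has covering numbers at most $(4D/\epsilon)^{2d_\A+4}\le(R/\epsilon)^v$. Since $F$ is linear in $\phi$, Lemma~\ref{lem:mix} applies to
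\[
\cM_x=\{F_{x,\phi,\lambda}\}_{\phi,\lambda}\qquad\text{and}\qquad\cM_{x,x'}=\{F_{x,\phi,\lambda}-F_{x',\phi,\lambda}\}_{\phi,\lambda}.
\]

\paragraph{Step 3: Four events.}
For $x\in\X_J$, fix a deterministic pair $(\phi_x,\lambda_x)$ with $P\ell_{x,\phi_x,\lambda_x}-\lambda_x\delta\ge V(x)-\varsigma$. We show that each of the following events has probability at least $7/8$. The events (E1) and (E2) are needed only when $J\ge1$.
\begin{enumerate}
\item[(E0)] $|(P_n-P)F|\le C\sqrt{\Lambda/n}$ for all $x\in\X_0$ and $F\in\cM_x$.
\item[(E1)] $|(P_n-P)F|$ and $\big|(P_n-P)|G|\big|$ are at most $C_0n^{-1/4}$ for all $x,x'\in\X_*$, $F\in\cM_x$ and $G\in\cM_{x,x'}$.
\item[(E2)] Let $C_1=3C_0+10$. For all $1\le j\le J$, $x\in\X_j$, $x'\in\X_{j-1}$ and $G\in\cM_{x,x'}$ with $P|G|\le C_1\epsilon_{j-1}$,
\[
|(P_n-P)G|\le CR^{-(j-1)/2}\sqrt{j\Lambda/n}.
\]
\item[(E3)] $P_n(F_{x,\phi_x,\lambda_x}-\ell_{x,\phi_x,\lambda_x})\le1/n$ for all $x\in\X_J$.
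\end{enumerate}
For (E0), use Lemma~\ref{lem:mix}(a), \ref{F:mcd} and a union bound. For (E1), the same argument gives the bound $C\sqrt{v\log n/n}$, which is at most $C_0n^{-1/4}$ by \eqref{eq:J}. For (E3), each difference is nonnegative with mean at most $2\varsigma$ by \eqref{eq:maj}, so Markov's inequality applies to their sum.

For (E2), put $b=C_1\epsilon_{j-1}$. By \eqref{eq:J}, $\Lambda\le\sqrt n$ and so $b\ge\sqrt{\Lambda/n}$. We claim that, for a fixed pair $x,x'$, the expected supremum of $\sqrt n|(P_n-P)G|$ over the functions in question is at most $CR^{-(j-1)}\sqrt{j\Lambda}$. For $j=1$ this is Lemma~\ref{lem:mix}(a). For $j\ge2$ we have $\epsilon_{j-1}=R^{-3v(j-1)}$, and Lemma~\ref{lem:mix}(b) with $\epsilon=R^{-(j-1)}$ gives the bound
\[
C\big(R^{-v(2j-3)/2}+R^{-(j-1)}\sqrt{j\Lambda}\big)\le CR^{-(j-1)}\sqrt{j\Lambda}.
\]
Now apply \ref{F:tal} with $s^2=2b$ and $t_j=\log(|\X_j||\X_{j-1}|)+j+2$. Outside an event of total probability $\sum_{j\ge1}e^{-j-2}<1/8$,
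\[
\sqrt n\,|(P_n-P)G|\le C\Big(R^{-(j-1)}\sqrt{j\Lambda}+\sqrt{\epsilon_{j-1}t_j}+t_j/\sqrt n\Big).
\]
By \eqref{eq:J}, $t_j\le Cv\log n\le Cn\epsilon_{j-1}$, so the third term is at most a constant times the second. Also $t_j\le Cvj\Lambda$ and $v\epsilon_{j-1}\le R^{-(j-1)}$. This gives (E2).

\paragraph{Step 4: Chaining.}
We work on the intersection of these events, which has probability at least $1/2$. Fix $x\in\X_J$. Choose $x_j\in\X_j$ within distance $\epsilon_j^2/L$ of $x$, with $x_J=x$. Given $(\phi,\lambda)$, write $\ell=\ell_{x,\phi,\lambda}$ and $F_j=F_{x_j,\phi,\lambda}$. Call $(\phi,\lambda)$ \emph{tight} if
\[
P|F_j-F_{j-1}|\le C_1\epsilon_{j-1}\qquad(1\le j\le J).
\]
Every pair is tight when $J=0$. For a tight pair, (E0), (E2) and telescoping give
\begin{equation}\label{eq:tight}
|(P_n-P)F_J|\le C\sqrt{\Lambda/n}.
\end{equation}
To verify tightness, we use two consequences of \eqref{eq:maj} and Lipschitz continuity in $x$. The first holds because $F_j\ge\ell-\epsilon_j^2$:
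\begin{equation}\label{eq:gap}
|F_j-\ell|\le F_j-\ell+2\epsilon_j^2,\qquad PF_j\le V(x)+\lambda\delta+\epsilon_j^2+\varsigma.
\end{equation}

\emph{Upper bound on $\hat V(x)$.} It suffices to consider pairs with $P_n\ell-\lambda\delta\ge V(x)$. If $J\ge1$, then \eqref{eq:gap} and (E1) give, for $0\le j\le J$,
\[
P_n|F_j-\ell|\le C_0n^{-1/4}+3\epsilon_j^2+\varsigma\le(C_0+4)\epsilon_j.
\]
The triangle inequality and (E1) then give $P|F_j-F_{j-1}|\le(3C_0+8)\epsilon_{j-1}$. So the pair is tight. By \eqref{eq:maj} and \eqref{eq:tight},
\[
P_n\ell-\lambda\delta\le P_nF_J-\lambda\delta\le V(x)+\varsigma+C\sqrt{\Lambda/n}.
\]
By \eqref{eq:dual}, the same bound holds for $\hat V(x)$.

\emph{Lower bound on $\hat V(x)$.} Take $(\phi,\lambda)=(\phi_x,\lambda_x)$. If $J\ge1$, then \eqref{eq:gap} gives $P|F_j-\ell|\le3\epsilon_j^2+2\varsigma\le5\epsilon_j$. So this pair is tight too. By (E3), \eqref{eq:tight} and $F_J\ge\ell$,
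\[
\hat V(x)\ge P_nF_J-\lambda\delta-\frac1n\ge P\ell-\lambda\delta-C\sqrt{\Lambda/n}\ge V(x)-\varsigma-C\sqrt{\Lambda/n}.
\]

\paragraph{Step 5: Conclusion.}
Passing from $\X_J$ to $\X$ costs at most $2\epsilon_J^2\le2n^{-1/2}$. Hence $\|\hat V-V\|\le C\sqrt{\Lambda/n}$ with probability at least $1/2$. The lower tail in \ref{F:mcd} turns this into $E\|\hat V-V\|\le C\sqrt{\Lambda/n}$. The upper tail in \ref{F:mcd} and \eqref{eq:red} finish the proof.\qed

\section{Proofs for Section \ref{sec:UB}: $f_k$-Divergence Ambiguity}

Write $p=k'$ and $B=c_k/(c_k-1)$. For a $[0,1]$-valued function, the objective in \ref{F:fd} is zero at $\lambda=0$ and negative outside $[0,B]$. Define the class of $[-1,1]$-valued functions
\[
\cH=\{(\lambda-g_{x,\phi})/B:\ x\in\X,\ \lambda\in[0,B],\ \phi\},
\]
where $\phi$ has the same range as in the definition of $V$. By \eqref{eq:red},
\begin{equation}\label{eq:fred}
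\norm{\hat u-u'}\le\beta^2\frac{c_k^2}{c_k-1}\sup_{h\in\cH}\Big|\norm{h_+}_{L^p(\hat\mu)}-\norm{h_+}_{L^p(\mu_0)}\Big|.
\end{equation}

\subsection{Uniform Estimation of $L^p$ Norms}

For any class $\cH$, let
\[
H_q(\epsilon)=\sup_\nu\log\cN(\epsilon;\cH,L^q(\nu)),\qquad\omega(s)=\int_0^s\sqrt{H_2(\epsilon)}\,d\epsilon.
\]
A \emph{code} is a countable partition into cells $\cC$, together with lengths $\len(\cC)\ge0$ such that $\sum_\cC e^{-\len(\cC)}\le1$. Its \emph{mesh} is the supremum of the diameters of its cells. The length of an element is the length of its cell. A partition into $N$ cells is a code with constant length $\log N$, and lengths add under products of codes.

\begin{lemma}\label{lem:norm}
Let $\cH$ be a class of $[-1,1]$-valued functions, and let $K\ge1$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $1<p<2$ and $\int_0^2\sqrt{H_q(\epsilon)}\,d\epsilon\le\sqrt K$, where $q=2p/(2-p)$.
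\item $p\ge2$ and $\sum_{j\ge0}\omega(2^{-j})^2\le K$. In addition, for every $\bw\in\W^n$ there are codes on $\cH$, indexed by $j\ge0$, of mesh at most $2^{-j-2}$ in the seminorm $\max_i|h(w_i)|$, whose lengths satisfy
\begin{equation}\label{eq:cost}
\sup_{h\in\cH}\sum_{j\ge0}2^{-jp}\,\len_j(h)\le K.
\end{equation}
\end{enumerate}
Then, with probability at least $1-\eta$,
\[
\sup_{h\in\cH}\Big|\norm{h_+}_{L^p(\hat\mu)}-\norm{h_+}_{L^p(\mu_0)}\Big|\le C_p\left(\frac{K+\log(1/\eta)}n\right)^{\frac1{p\vee2}}.
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $p$. Put $\theta=(p\vee2)/2$, and let $\norm\cdot_{p,\bw}$ be the $L^p$ norm of the empirical measure of $\bw$. We first show that, for fixed $\bw$ and $t\ge0$, with probability at least $1-4e^{-t}$ over the signs,
\begin{equation}\label{eq:self}
\Big|\frac1n\sum_i\sigma_ih_+(w_i)^p\Big|\le C\sqrt{\frac{K+t}n}\,\norm{h_+}_{p,\bw}^{p-\theta}\qquad\text{for all }h\in\cH.
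\end{equation}

\emph{Case (a).} For $j\ge0$, let $\cH_j=\{h:\norm{h_+}_{p,\bw}\le2^{-j}\}$. We have $|h_+^p-\tilde h_+^p|\le p(h_+^{p-1}+\tilde h_+^{p-1})|h-\tilde h|$ and $\frac{p-1}p+\frac1q=\frac12$. H\"older's inequality and $h_+\le1$ therefore give, for $h,\tilde h\in\cH_j$,
\[
\|h_+^p-\tilde h_+^p\|_{2,\bw}\le2p\,2^{-j(p-1)}\|h-\tilde h\|_{q,\bw},\qquad\|h_+^p\|_{2,\bw}\le2^{-jp/2}.
\]
By \ref{F:dud}, outside an event of probability $2e^{-t-j}$, the left side of \eqref{eq:self} is bounded on $\cH_j$ by
\[
\frac C{\sqrt n}\Big(2^{-j(p-1)}\sqrt K+2^{-jp/2}\sqrt{1+t+j}\Big)\le C\,2^{-j(p-1)}\sqrt{\frac{K+t}n}.
\]
The last inequality uses $p/2>p-1$. Take a union bound over $j$. For each $h$ with $\norm{h_+}_{p,\bw}>0$, use the largest $j$ with $h\in\cH_j$. This proves \eqref{eq:self}.

\emph{Case (b).} Put $s_j=2^{-j}$ and
\[
\Phi_j(z)=\min\{z_+,s_j\}^p-\min\{z_+,s_j/2\}^p.
\]
Then $z_+^p=\sum_{j\ge0}\Phi_j(z)$ for $z\le1$. Each $\Phi_j$ is $ps_j^{p-1}$-Lipschitz, is bounded by $s_j^p$, and vanishes for $z\le s_j/2$. For a cell $\cC$ of the $j$th code, let
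\[
I(\cC)=\{i:\ h(w_i)>s_j/2\text{ for some }h\in\cC\}.
\]
Every $h\in\cC$ has $\Phi_j(h(w_i))=0$ off $I(\cC)$, and $h(w_i)>s_j/4$ on $I(\cC)$.

Apply \ref{F:dud} to the vectors $(\Phi_j(h(w_i)))_{i\in I(\cC)}$, $h\in\cC$. Their norms are at most $s_j^p\sqrt{|I(\cC)|}$. With $\nu$ the empirical measure of $(w_i)_{i\in I(\cC)}$, the cell has $L^2(\nu)$-diameter at most $s_j$. So the entropy integral is at most $ps_j^{p-1}\sqrt{|I(\cC)|}\,\omega(s_j)$. Since $s_j^{p-1}\le s_j^{p/2}$, outside an event of probability $2e^{-t-j-\len(\cC)}$ we have
\[
\sup_{h\in\cC}\Big|\sum_i\sigma_i\Phi_j(h(w_i))\Big|\le C\sqrt{s_j^p|I(\cC)|}\,\Big(\omega(s_j)+s_j^{p/2}\sqrt{1+t+j+\len(\cC)}\Big).
\]
These probabilities sum to at most $4e^{-t}$ over all $j$ and $\cC$. If $\cC_j$ is the cell of $h$ in the $j$th code, then
\[
\sum_js_j^p|I(\cC_j)|\le\sum_i\ \sum_{j:\,s_j<4h(w_i)}s_j^p\le2\cdot4^p\,n\norm{h_+}_{p,\bw}^p.
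\]
Summing over $j$ and applying the Cauchy--Schwarz inequality proves \eqref{eq:self}.

\emph{From signs to samples.} For $y,z\ge0$,
\begin{equation}\label{eq:elem}
|y-z|^\theta(y\vee z)^{p-\theta}\le|y-z|(y\vee z)^{p-1}\le|y^p-z^p|.
\end{equation}
Let $y_h$ and $z_h$ be the empirical $L^p$ norms of $h_+$ on the sample $(W_i)$ and on an independent copy $(W_i')$. Swapping $W_i$ and $W_i'$ according to $\sigma_i$ preserves the joint law and leaves $y_h^p+z_h^p$ unchanged. Applying \eqref{eq:self} to both samples therefore gives, with probability at least $1-8e^{-t}$,
\[
|y_h^p-z_h^p|\le C\sqrt{(K+t)/n}\,(y_h^p+z_h^p)^{1-\theta/p}\qquad\text{for all }h.
\]
By \eqref{eq:elem}, on this event $\sup_h|y_h-z_h|\le s:=C((K+t)/n)^{1/(2\theta)}$.

Let $m_h=\norm{h_+}_{L^p(\mu_0)}\le1$. For a fixed $h$, Chebyshev's inequality shows that, with probability at least $1/2$,
\[
|z_h^p-m_h^p|\le\sqrt{2/n}\,m_h^{p/2}\le\sqrt{2/n}\,m_h^{p-\theta}.
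\]
By \eqref{eq:elem}, this implies $|z_h-m_h|\le s':=(2/n)^{1/(2\theta)}$. Conditioning on the first sample yields
\[
\Pr\big(\sup_h|y_h-m_h|>s+s'\big)\le2\Pr\big(\sup_h|y_h-z_h|>s\big)\le16e^{-t}.
\]
Take $t=\log(16/\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fa}}

By \eqref{eq:vol}, the CAA class satisfies $\log\cN(\epsilon;\cH,\norm\cdot)\le(\bar d+1)\log(3D/\epsilon)$ for $\epsilon\le1$. This bounds every $H_q$ and provides codes of constant length. Hence Lemma~\ref{lem:norm} applies with $K=C\bar d\log D$, and \eqref{eq:fred} gives the first claim.

If $\A$ is finite, then $\cP(\A)$ is covered by $(C/\epsilon)^{|\A|}$ sets of $\ell^1$-diameter $\epsilon$. The same argument applies to the CAU class with $K=C(d_\X\log D+|\A|)$.\qed

\subsection{Auxiliary Results for Theorem \ref{thm:fu}}

Write $d=d_\A$. Constants in this subsection depend only on $d$ and $D$. After rescaling, we may assume that $\A\subset Q_0=[0,1)^d$ and that $g$ is $D$-Lipschitz in $a$. Let $\cD_i$ be the partition of $Q_0$ into $2^{id}$ dyadic cubes, and let $Q^-$ denote the parent of $Q$. For each cube that meets $\A$, fix $a_Q\in Q\cap\A$. If $Q\ne Q_0$ is such a cube, put $e_{x,Q}=g(x,a_Q,\cdot)-g(x,a_{Q^-},\cdot)$. For cubes that miss $\A$, put $e_{x,Q}=0$. Telescoping gives
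\begin{equation}\label{eq:tree}
g_{x,\phi}=g(x,a_{Q_0},\cdot)+\sum_{i\ge1}\sum_{Q\in\cD_i}\phi(Q)\,e_{x,Q},\qquad\norm{e_{x,Q}}\le C2^{-i}\quad(Q\in\cD_i).
\end{equation}

\begin{lemma}\label{lem:maurey}
Let $\gamma=2d/(d+2)$. For all $x$, $\nu$, $q\ge2$ and $\epsilon\le2$,
\[
\log\cN\big(\epsilon;\{g_{x,\phi}:\phi\in\cP(\A)\},L^q(\nu)\big)\le C(\sqrt q/\epsilon)^\gamma.
\]
\end{lemma}

\begin{proof}
Draw $m$ independent cubes of $\cD_i$ from $\phi$ and average the corresponding $e_{x,Q}$. By Hoeffding's inequality, at each $w$ the $q$th moment of the error is at most $(C2^{-i}\sqrt{q/m})^q$. Integrating over $\nu$ shows that some such average is within $C2^{-i}\sqrt{q/m}$ of the level-$i$ term of \eqref{eq:tree} in $L^q(\nu)$. With $N=2^{id}$, the logarithm of the number of possible averages is at most
\[
\log\binom{N+m}m\le(N\wedge m)\log\frac{e(N+m)}{N\wedge m}.
\]
Fix an integer $l\ge0$. Use $m_i=2^{ld+3(l-i)}$ for $i\le l$ and $m_i=2^{ld-(i-l)}$ for $l<i\le l(d+1)$, and drop the remaining levels. The total error is at most
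\[
C\sqrt q\,2^{-l(1+d/2)}\sum_i2^{-|i-l|/2}+C2^{-l(d+1)}\le C\sqrt q\,2^{-l(1+d/2)}.
\]
The logarithm of the number of approximants is at most
\[
C\sum_{i\le l}2^{id}(1+l-i)+C\sum_{i>l}2^{ld-(i-l)}(1+i-l)\le C2^{ld}.
\]
Take the least $l$ for which the error bound is at most $\epsilon/2$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $\varrho(\phi,\phi')=\sup_x\norm{g_{x,\phi}-g_{x,\phi'}}$. There are codes on $\cP(\A)$, indexed by $j\ge0$, of $\varrho$-mesh at most $C2^{-j}$, such that for every $\phi$,
\[
\len_j(\phi)\le C2^{jd}\qquad\text{and}\qquad\sum_{j\ge0}2^{-j(d\vee2)}\len_j(\phi)\le C.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: A square-summable sequence.} Let $\pi_i=\sum_{Q\in\cD_i}2^{id}\phi(Q)\ind_Q$. Under Lebesgue measure on $Q_0$ this is a nonnegative martingale, with $\pi_0=1$ and $\pi_i\le2^d\pi_{i-1}$. Let $\Delta_i=\pi_i-\pi_{i-1}$, and use primes for the same objects built from $\phi'$. By \eqref{eq:tree},
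\begin{equation}\label{eq:rho}
\varrho(\phi,\phi')\le C\sum_{i\ge1}2^{-i}\norm{\pi_i-\pi_i'}_{L^1}\le C\sum_{i\ge1}2^{-i}\norm{\Delta_i-\Delta_i'}_{L^1}.
\end{equation}
Put $\tau=2d/(2d+1)<1$ and $b_i=(\int|\Delta_i|^\tau)^{1/\tau}$. Let $z_i=\pi_i/\pi_{i-1}$, with $0/0=1$. Strong concavity gives $z^\tau\le1+\tau(z-1)-(z-1)^2/C$ on $[0,2^d]$. Apply this to $z_i$, multiply by $\pi_{i-1}^\tau$ and integrate. The linear term vanishes by the martingale property, so
\[
\int\pi_{i-1}^\tau(z_i-1)^2\le C\Big(\int\pi_{i-1}^\tau-\int\pi_i^\tau\Big).
\]
Since $\int\pi_{i-1}^\tau\le1$, H\"older's inequality shows that $b_i^2=(\int\pi_{i-1}^\tau|z_i-1|^\tau)^{2/\tau}$ is at most the left side. Telescoping gives $\sum_ib_i^2\le C$. Hence the numbers $\bar b_l=\sup_{i\ge1}2^{-|i-l|/8}b_i$ satisfy
\begin{equation}\label{eq:sq}
\sum_{l\ge0}\bar b_l^2\le\sum_{i\ge1}b_i^2\sum_{l\ge0}2^{-|i-l|/4}\le C.
\end{equation}

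\emph{Step 2: Rounding one level.} Let $y\in\R^N$ satisfy $N^{-1}\sum_m|y_m|^\tau\le1$, and let $\epsilon>0$. Put $t=\epsilon^{1/(1-\tau)}$, so that $t^{-\tau}=\epsilon^{-2d}$. Round each coordinate toward zero to a multiple of $t$. The mean absolute error is at most $N^{-1}\sum_m|y_m|^\tau t^{1-\tau}\le\epsilon$.

The rounded vector is $tz$, where $z\in\Z^N$ and $\sum_m|z_m|^\tau\le Nt^{-\tau}$. For any $\kappa>0$, the number of such $z$ is at most
\[
e^{\kappa Nt^{-\tau}}\Big(\sum_{m\in\Z}e^{-\kappa|m|^\tau}\Big)^N.
\]
If $t\ge1$, take $\kappa=1+\tau\log t$, for which the inner sum is at most $1+Ct^{-\tau}$. If $t<1$, take $\kappa=t^\tau$, for which it is at most $1+C/t$. So the logarithm of the number of outcomes is at most
\begin{equation}\label{eq:count}
CN(1+|\log\epsilon|)\min\{1,\epsilon^{-2d}\}.
\end{equation}

\emph{Step 3: The $j$th code.} Let $l_j(\phi)$ be the least $l\ge0$ with $\bar b_l\le2^{l-j}$. By \eqref{eq:sq}, $l_j(\phi)\le j+C$. If $l_j(\phi)=l$, then $b_i\le\rho_i:=2^{l-j+|i-l|/8}$ for all $i\ge1$. Round $\Delta_i/\rho_i$ as in Step 2, with $N=2^{id}$ and $\epsilon_i=2^{i-l-|i-l|/4}$. Two measures belong to the same cell if they have the same $l$ and the same rounded vectors. By \eqref{eq:rho}, each cell has diameter at most
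\[
C\sum_i2^{-i}\rho_i\epsilon_i=C2^{-j}\sum_i2^{-|i-l|/8}\le C2^{-j}.
\]
By \eqref{eq:count}, the logarithm of the number of cells with a given $l$ is at most
\[
C\sum_{i\le l}2^{id}(1+l-i)+C\sum_{i>l}2^{id}(1+i-l)2^{-3d(i-l)/2}\le C_22^{ld}.
\]
Give these cells the length $C_22^{ld}+l+1$. This defines a code, because $\sum_{l\ge0}e^{-l-1}\le1$. Moreover, $\len_j(\phi)\le C2^{l_j(\phi)d}\le C2^{jd}$.

\emph{Step 4: Summation.} For $d=1$, the second assertion follows from the first. Let $d\ge2$ and fix $\phi$. The indices $j$ with $l_j(\phi)=0$ contribute at most $C$. If $l_j(\phi)=l\ge1$, then minimality gives $2^{-j}<2^{1-l}\bar b_{l-1}$. Summing a geometric series,
\[
\sum_{j:\,l_j(\phi)=l}2^{-jd}\len_j(\phi)\le C2^{ld}\big(2^{1-l}\bar b_{l-1}\big)^d\le C\bar b_{l-1}^d.
\]
Since $d\ge2$, \eqref{eq:sq} bounds the sum over $l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fu}}

Constants now depend on $p,d_\X,d$ and $D$. Discretizing $x$ and $\lambda/B$ at scale $\epsilon$ adds at most $C\log(4/\epsilon)$ to the entropy. So Lemma~\ref{lem:maurey} gives, for the CAU class $\cH$,
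\begin{equation}\label{eq:Hq}
H_q(\epsilon)\le C(\sqrt q/\epsilon)^\gamma\qquad(q\ge2,\ \epsilon\le2).
\end{equation}
Recall that $\gamma<2$. If $p<2$, then Lemma~\ref{lem:norm}(a) applies with $K=C$.

Let $p\ge2$. By \eqref{eq:Hq}, $\omega(s)\le Cs^{1-\gamma/2}$, so $\sum_j\omega(2^{-j})^2\le C$. It remains to verify \eqref{eq:cost}. Take the product of the $(j+j_0)$th code of Lemma~\ref{lem:code} with partitions of $\X$ and $[0,B]$ into at most $e^{C(1+j)}$ pieces. For suitable constants $j_0$ and $C$, this is a code on $\cH$ of mesh at most $2^{-j-2}$ in supremum norm. If $d\le p$, these codes satisfy \eqref{eq:cost} with $K=C$, by Lemma~\ref{lem:code}.

Finally, let $d>p$, and put $s_*=(\log n)^{-1/d}$. For $2^{-j}\ge s_*$, keep the codes above, whose lengths are at most $C2^{jd}$. For $2^{-j}<s_*$, take $q=\log n\ge2$, so that $\max_i|h(w_i)|\le e\norm h_{q,\bw}$. Then \eqref{eq:Hq} provides a code of the required mesh with constant length at most $C(\log n)^{\gamma/2}2^{j\gamma}$. Since $\gamma<p<d$ and $(\log n)^{\gamma/2}s_*^{-\gamma}=s_*^{-d}$,
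\[
\sum_j2^{-jp}\len_j(h)\le C\sum_{2^{-j}\ge s_*}2^{j(d-p)}+C(\log n)^{\gamma/2}\sum_{2^{-j}<s_*}2^{-j(p-\gamma)}\le Cs_*^{p-d}=C(\log n)^{1-p/d}.
\]
In every case Lemma~\ref{lem:norm} applies with $K=CK_n$. The theorem follows from \eqref{eq:fred}.\qed

\section{Proofs for Section \ref{sec:LB}}

\subsection{Proof of Lemma \ref{lem:pack}}

Group the $2^{ld}$ points of the grid $\{2^{-l},2\cdot2^{-l},\dots,1\}^d$ into $N_l$ pairs. A binary word of length $N_l$ selects one point from each pair. By Hoeffding's inequality, a Hamming ball of radius $N_l/4$ contains at most a fraction $e^{-N_l/8}$ of all words. The greedy Gilbert--Varshamov construction therefore gives $M_l$ words at pairwise distance at least $N_l/4$.

Let $S_i$, $i\in I_l$, be the selected sets. Put $\chi_i(a)=\min\{\mathrm{dist}(a,S_i),2^{-l}\}$, and let $\phi_i$ be uniform on $S_i$. Then $\phi_i[\chi_i]=0$. For $i'\ne i$, at least a quarter of the points of $S_i$ lie outside $S_{i'}$, and $\chi_{i'}=2^{-l}$ at those points.\qed

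\subsection{Proof of Theorem \ref{thm:lb}}

\paragraph{The assumptions.}
The tents in \eqref{eq:inst} have disjoint supports, because $\frac1i-\frac1{i+1}\ge\frac1{2i^2}$. Since $0\le\chi_i\le1/2$, the reward takes values in $[0,1]$, is $\frac12$-Lipschitz in $x$, and is $\frac54$-Lipschitz in $a$. Distinct noise values are at distance at least one, so Assumption~\ref{as:1} holds. The state never moves, and hence
\[
\bar u^*_\mu=\beta U_\mu,\qquad U_\mu(x)=\sup_{\phi\in\cP(\A)}\inf_{\psi\in\cB(\mu)}\iint r(x,a,w)\,\phi(da)\psi(dw).
\]
The function $U_\mu$ is $\frac12$-Lipschitz, so Assumption~\ref{as:2} holds with $L=2\beta$.

\paragraph{The hypotheses.}
Write $p=k'\ge2$. For large $n$, let $l$ be the largest integer with $N_l\le(\log n)/p$, and put $M=M_l$. Then
\begin{equation}\label{eq:par}
2^{-l}\ge(\log n)^{-1/d},\qquad\log M\ge\frac{\log n}{2^{d+3}p},\qquad M\le2n^{1/(8p)}.
\end{equation}
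Set
\[
\theta=\frac{\log M}{2n},\qquad\kappa=\frac{k(k-1)\delta}2,\qquad\zeta=\kappa^{1/k}\theta^{1/p}.
\]
Every $i\in I_l$ satisfies $i\le lM$. So for all large $n$,
\begin{equation}\label{eq:large}
M\theta\le\tfrac12,\qquad(1-M\theta)^{1-k}\le1+\kappa,\qquad\zeta\le\frac1{4i^2}\quad(i\in I_l).
\end{equation}
Let $\nu_0$ put mass $\theta$ on each $i\in I_l$ and the remaining mass on $0$. For $i\in I_l$, let $\nu_i$ be obtained from $\nu_0$ by moving the mass at $i$ to $0$.

\paragraph{Separation.}
Fix $i\in I_l$. At the state $x=1/i$, the reward is $\frac12+G(a,w)-\chi_i(a)/(4i^2)$. By Lemma~\ref{lem:pack}, its average under $\phi_i$ is at least $1/2$ at every $w$ in the support of $\nu_i$. Every member of $\cB(\nu_i)$ is carried by this support, so $U_{\nu_i}(1/i)\ge1/2$.

For the center $\nu_0$, let $\psi$ put mass $\zeta$ on $i$ and mass $1-\zeta$ on $0$. By \eqref{eq:large},
\[
\nu_0\big[(d\psi/d\nu_0)^k\big]=(1-\zeta)^k(1-M\theta)^{1-k}+\zeta^k\theta^{1-k}\le1+2\kappa=c_k^k,
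\]
so $\psi\in\cB(\nu_0)$. For every action $a$,
\[
\int r(1/i,a,w)\,\psi(dw)=\frac12-\zeta2^{-l-2}-\Big(\frac1{4i^2}-\zeta\Big)\chi_i(a)\le\frac12-\zeta2^{-l-2}.
\]
The same bound therefore holds for $U_{\nu_0}(1/i)$. Thus
\begin{equation}\label{eq:sep}
\norm{\bar u^*_{\nu_i}-\bar u^*_{\nu_0}}\ge s:=\beta\zeta2^{-l-2}\qquad\text{for every }i\in I_l.
\end{equation}

\paragraph{Testing.}
Let $\bar P=M^{-1}\sum_{i\in I_l}\nu_i^n$. For $i,i'\in I_l$, summing over the support of $\nu_0$ gives
\[
\sum_w\frac{\nu_i(w)\nu_{i'}(w)}{\nu_0(w)}=1+\theta\ind\{i=i'\}+\frac{\theta^2}{1-M\theta}.
\]
Consequently,
\[
1+\chi^2(\bar P\,\|\,\nu_0^n)\le e^{2n\theta^2}\Big(1+\frac{e^{n\theta}}M\Big)=e^{2n\theta^2}(1+M^{-1/2})\longrightarrow1.
\]
So for large $n$, the total variation distance between $\bar P$ and $\nu_0^n$ is at most $1/2$.

Given an estimator $\tilde u$, let $E$ be the event $\{\|\tilde u-\bar u^*_{\nu_0}\|<s/2\}$. By \eqref{eq:sep}, on $E$ the distance from $\tilde u$ to every $\bar u^*_{\nu_i}$ is at least $s/2$. Since $\nu_0^n(E^c)+\bar P(E)\ge1/2$, under at least one of the hypotheses the error is at least $s/2$ with probability at least $1/4$. By \eqref{eq:par},
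\[
\mathfrak M_n\ge\frac s8=\frac{\beta\kappa^{1/k}}{32}\,2^{-l}\Big(\frac{\log M}{2n}\Big)^{1/p}\ge c_0\,\beta\,n^{-1/p}(\log n)^{1/p-1/d}.
\]
This proves the theorem.\qed

\end{document}
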